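# Weight Noise Enlarges the Attack: The Flattest Weight Loss Landscape of Adversarial Training on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks are observed to have sharp weight loss landscapes. This has been proved for logistic regression in a special case, but a deep network might be flexible enough to avoid it. We determine how flat the landscape can be for networks with normalized input, a fully connected first layer, and arbitrary Lipschitz later layers. Random perturbation of the first layer forces the network to withstand an explicit enlargement of the attack set. A ReLU network matches the resulting lower bound. This gives the flattest landscape, up to explicit errors, for every dataset, every first layer, and every convex threat model. For $L_2$ attacks, we also prove a bound with no error term. When the attacked classes are separated, every optimal robust network has a Hessian trace, if it exists, of at least $(d-5)\theta\Lambda\bar q/\|W\|$. Here $d$ is the input dimension, $\theta$ the angular attack radius, $W$ the first layer, $\Lambda$ the Lipschitz bound on the later layers, and $\bar q$ the mean absolute slope of the loss. Standard training and training with random noise always have flat minimizers. Among $L_p$ attacks of equal Euclidean radius, the threshold for forced sharpening is $p=2$.

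## 1 Introduction

Adversarial training [Madry et al., 2018] is the standard defense against adversarial examples, and its large generalization gap is one of its main weaknesses. Experiments associate this gap with the weight loss landscape, that is, with how quickly the adversarial loss rises when the weights move in a random direction [Wu et al., 2020; Stutz et al., 2021].

Yamada et al. [2021] asked whether adversarial training always sharpens this landscape. For logistic regression with $L_2$ attacks, they found a Hessian proportional to the attack radius. Their calculation assumes that every example is stationary at the same weight, which forces all signed inputs to be parallel. They left nonlinear softmax networks as an open problem. Such a network has many ways to fit its data, and it could use its depth to detect and cancel a weight perturbation. The question is therefore: *how flat can the landscape of a robust network be?*

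We answer this question for perturbations of a fully connected first layer. The mechanism is as follows. An attacker who sees the weight noise can correlate the input perturbation with it. This shifts the pre-activations in any chosen direction. The correlated attack also produces fluctuations, but the weight noise hides them from all later layers. The network therefore faces a larger, deterministic attack set.

We prove the following.

- The adversarial loss under weight noise is at least the smoothed loss on this larger set, up to an error that has no explicit dependence on width or depth (Theorem 1). This holds for every Lipschitz loss, including softmax cross-entropy, and every convex attack set.
- The bound can be attained. The flattest landscape is given by a convex program in the distances between the enlarged sets (Theorem 2).
- For $L_2$ attacks, an exact inequality extends the Hessian formula for logistic regression to a trace bound for deep networks, with the best leading constant (Theorem 3). Standard and random-noise training have minimizers that are much flatter in high dimension (Theorem 4).
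- For $L_p$ attacks of a given Euclidean radius, sharpening is forced for $p\ge2$ and avoidable for $p<2$ (Corollary 1).

## 2 Preliminary

### 2.1 Networks and Loss

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\nu(x)=x/\|x\|$. The data are $(x^i,y^i)$, $i=1,\dots,N$, with $x^i\in\mathbb R^d\setminus\{0\}$ and $y^i\in\{1,\dots,C\}$. We assume that $C\ge2$ and that every class occurs.

A network computes the logits $f(W\nu(x))$. The nonzero matrix $W\in\mathbb R^{k\times d}$ is the first layer. The *head* $f:\mathbb R^k\to\mathbb R^C$ contains the biases, the activations, and all later layers. Let $\mathcal F_\Lambda$ be the set of heads for which every difference $f_c-f_{c'}$ is $\Lambda$-Lipschitz. Every ReLU head, with or without residual connections, belongs to some $\mathcal F_\Lambda$.

The margin, the logistic loss, and its absolute slope are
$$m_y(u)=f_y(u)-\max_{c\ne y}f_c(u),\qquad \ell(m)=\log(1+e^{-m}),\qquad q(m)=\frac1{1+e^m}.$$
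For $f\in\mathcal F_\Lambda$ and $y\neq y'$,
$$m_y(u)+m_{y'}(u')\le\Lambda\|u-u'\|.\tag{1}$$
Softmax cross-entropy is $\Lambda$-Lipschitz in $u$ and lies between $\ell(m_y)$ and $\ell(m_y)+\log(C-1)$. Theorem 1 applies to it directly. The other results use $\ell(m_y)$, which equals cross-entropy when $C=2$.

### 2.2 Adversarial Example

Because the network normalizes its input, we rescale each example and its attack set so that $\|x^i\|=1$. The attacker may add any $\delta\in K^i$, where $K^i$ is a compact convex subset of the open unit ball that contains $0$. This includes $L_p$ balls, with or without pixel constraints.

Only the direction of $x^i+\delta$ matters. We therefore replace $K^i$ by its central projection
$$T^i=\Big\{\frac{x^i+\delta}{1+x^i\cdot\delta}-x^i:\ \delta\in K^i\Big\}\subset (x^i)^\perp .$$
Central projection maps segments to segments, so $T^i$ is compact and convex, and it contains $0$. Let $\varepsilon>0$ bound $\|\eta\|$ on all the sets $T^i$. For $\eta\in T^i$,
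$$\|\nu(x^i+\eta)-(x^i+\eta)\|=\sqrt{1+\|\eta\|^2}-1\le\varepsilon^2/2.\tag{2}$$
An $L_2$ attack of radius $\sin\theta$ reaches exactly the directions within angle $\theta$ of $x^i$. In that case $T^i$ is a ball of radius $\tan\theta$.

### 2.3 Adversarial Training

The adversarial loss and its optimum over heads are
$$L(W,f)=\frac1N\sum_i\max_{\eta\in T^i}\ell\big(m_{y^i}(W\nu(x^i+\eta))\big),\qquad L^*=\min_{f\in\mathcal F_\Lambda}L(W,f).$$
Lemma 3 below shows that the minimum exists. Our results hold for every $W$, and in particular for a first layer trained jointly with the head.

### 2.4 Visualizing Loss Landscape

Let $G\in\mathbb R^{k\times d}$ have independent standard Gaussian entries. The weight loss landscape is
$$\mathcal L_f(\sigma)=\mathbb E\,L(W+\sigma G,f),\qquad\sigma\ge0 .$$
As in Wu et al. [2020] and Yamada et al. [2021], the attack is recomputed for each perturbed weight.

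To obtain the Gaussian version of filter normalization [Li et al., 2018], scale the rows of $W$ to unit length, absorb the scales into $f$, and take $\sigma=\alpha/\sqrt d$. We write
$$B=\|W\|+\sigma\sqrt d ,$$
which is then $\|W\|+\alpha$.

## 3 Theoretical Analysis

### 3.1 Definition of Sharpness and the Mean Attack Set

We measure sharpness at scale $\sigma$ by $\mathcal L_f(\sigma)-\mathcal L_f(0)$. Suppose that $L(\cdot,f)$ has a second-order Taylor expansion at $W$. Since it is also globally Lipschitz, dominated convergence gives
$$\mathcal L_f(\sigma)-\mathcal L_f(0)=\tfrac12\sigma^2\operatorname{tr}\nabla_W^2L+o(\sigma^2).\tag{3}$$
We assume differentiability only when we refer to the Hessian.

Let $h_A(v)=\max_{u\in A}v\cdot u$ be the support function of $A$. For an example $x$ with attack set $T$, define the *mean attack set* $A_\sigma\subset\mathbb R^k$ as the compact convex set with
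$$h_{A_\sigma}(v)=v\cdot Wx+\mathbb E\,h_T\big((W+\sigma G)^\top v\big).\tag{4}$$
This is the Aumann [1965] mean of the random set $(W+\sigma G)(x+T)$. By Jensen's inequality, it contains $A_0=W(x+T)$.

Given distances $D_{ij}=D_{ji}\ge0$ between examples with different labels, define
$$\Psi(D)=\min\Big\{\frac1N\sum_i\ell(M_i):\ M_i+M_j\le\Lambda D_{ij}\ \text{ whenever }y^i\ne y^j\Big\}.\tag{5}$$
On a sublevel set, the objective bounds each $M_i$ from below, and the constraints then bound it from above. The objective is also strictly convex, so there is a unique minimizer $M^*$. Put $\bar q(D)=\frac1N\sum_iq(M_i^*)$.

### 3.2 Main Results

The first theorem concerns a single example and an arbitrary function of the pre-activations.

**Theorem 1.** *Let $\|x\|=1$, and let $T\subset x^\perp$ be compact and convex, with $0\in T$ and $\|\eta\|\le\varepsilon$ on $T$. Let $g:\mathbb R^k\to\mathbb R$ be $\Lambda$-Lipschitz, and put $\bar g(u)=\mathbb E\,g(u+\sigma Z)$ with $Z\sim N(0,I_k)$. Then*
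$$\mathbb E\max_{\eta\in T}g\big((W+\sigma G)\nu(x+\eta)\big)\ \ge\ \max_{u\in A_\sigma}\bar g(u)-\Lambda B(\varepsilon^{3/2}+\varepsilon^2).$$

For a unit vector $z$, the quantity $\bar g(Wz)$ is the ordinary loss of the same network at $z$ under the same weight noise. Thus the adversarial landscape can stay low only if the noise-averaged network performs well on all of $A_\sigma$. The enlargement can be of order $\varepsilon$, while the error is of order $\varepsilon^{3/2}$. No smoothness or convexity of $g$ is needed.

The proof uses two lemmas. All lemmas are proved in the appendix. The first says that every point of $A_\sigma$ is nearly the mean effect of an attack that depends only mildly on $G$. Let $\Pi_T$ be Euclidean projection onto $T$, and put $\eta_w=\Pi_T((W+\sigma G)^\top w)$.

**Lemma 1.** *For every $u\in A_\sigma$ and $\lambda>0$, there is $w\in\mathbb R^k$ with $\|w\|\le\varepsilon/\sqrt{2\lambda}$ and*
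$$u-Wx-\mathbb E[(W+\sigma G)\eta_w]=\lambda w .$$

The second says that Gaussian noise hides the fluctuations of such an attack, even when their norm is much larger than $\sigma$.

**Lemma 2.** *Let $\sigma>0$. Let $S\in\mathbb R^k$ be a locally Lipschitz function of a standard Gaussian vector, with Jacobian $\partial S$. If $\mathbb E\|S\|^2\le a^2$ and $\mathbb E\|\partial S\|^2\le b^2$, then for every $u$,*
$$\big|\mathbb E\,\bar g(u+S)-\bar g(u+\mathbb ES)\big|\le\frac{\Lambda ab}{2\sigma}.$$

*Proof of Theorem 1.* The case $\sigma=0$ follows from (2), so let $\sigma>0$. Fix $u\in A_\sigma$ and apply Lemma 1 with $\lambda=\varepsilon B^2/2$. Write $w=\tau v$ with $\|v\|=1$ and $\tau\ge0$. Then
$$\tau\le\sqrt\varepsilon/B,\qquad\lambda\tau\le B\varepsilon^{3/2}/2 .$$

Put $P=I-xx^\top$, $Q=I-vv^\top$, and $\gamma=PG^\top v$. The vector $\gamma$ is standard Gaussian in $x^\perp$. The three blocks $\gamma$, $v^\top Gx$, and $QG$ are independent. Since $T\subset x^\perp$, the attack
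$$\eta:=\eta_w=\Pi_T\big(\tau(W^\top v+\sigma\gamma)\big)$$
is a $\tau\sigma$-Lipschitz function of $\gamma$ alone. Define
$$S=(W+\sigma v\gamma^\top)\eta,\qquad \tilde Z=v\,(v^\top Gx)+QG\,\nu(x+\eta).$$
Given $\gamma$, the vector $\nu(x+\eta)$ is a fixed unit vector. Hence $\tilde Z$ is standard Gaussian and independent of $\gamma$.

Let $U=(W+\sigma G)\nu(x+\eta)$ be the attacked pre-activation. Then
$$U-(Wx+S+\sigma\tilde Z)=(W+\sigma vv^\top G)\big(\nu(x+\eta)-x-\eta\big).$$
By (2), the expected norm of the right side is at most $B\varepsilon^2/2$. Therefore
$$\mathbb E\,g(U)\ge\mathbb E\,\bar g(Wx+S)-\Lambda B\varepsilon^2/2.\tag{6}$$

Next, $\partial S=(W+\sigma v\gamma^\top)\partial\eta+\sigma v\eta^\top$ almost everywhere, and $\mathbb E\|W+\sigma v\gamma^\top\|^2\le B^2$. Lemma 2 applies with $a=B\varepsilon$ and $b=\sigma(\tau B+\varepsilon)$, and gives
$$\mathbb E\,\bar g(Wx+S)\ge\bar g(Wx+\mathbb ES)-\Lambda B(\varepsilon^{3/2}+\varepsilon^2)/2.\tag{7}$$

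Finally, $\mathbb E[QG\eta]=0$, so $\mathbb ES=\mathbb E[(W+\sigma G)\eta]$. By Lemma 1, $Wx+\mathbb ES=u-\lambda w$. Since $\bar g$ is $\Lambda$-Lipschitz,
$$\bar g(Wx+\mathbb ES)\ge\bar g(u)-\Lambda B\varepsilon^{3/2}/2.\tag{8}$$
Combining (6)–(8) and maximizing over $u$ proves the theorem. ∎

The next theorem shows that the mean attack set is, to leading order, the only obstruction to flatness. Let $D^\sigma_{ij}=\operatorname{dist}(A^i_\sigma,A^j_\sigma)$.

**Theorem 2.** *For every dataset, all convex attack sets as in Section 2.2, every $W$, and every $\sigma\ge0$,*
$$-\Lambda B(\varepsilon^{3/2}+\varepsilon^2)\ \le\ \inf_{f\in\mathcal F_\Lambda}\mathcal L_f(\sigma)-\Psi(D^\sigma)\ \le\ \Lambda\Big(\frac{B\varepsilon^2}2+\sigma\sqrt{2\log N}\Big).$$
*The upper bound is achieved by a finite ReLU head.*

Take $\sigma=\alpha/\sqrt d$ and $B=O(1)$. The attack changes margins on the scale $\Lambda\varepsilon$. Both errors are negligible on that scale whenever $\sqrt{\log N/d}\ll\varepsilon\ll1$.

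**Lemma 3.** *Let $A^1,\dots,A^N\subset\mathbb R^k$ be nonempty compact sets with distances $D_{ij}$, and let $M^*$ solve (5).*

*(a) The minimum over $f\in\mathcal F_\Lambda$ of $\frac1N\sum_i\max_{u\in A^i}\ell(m_{y^i}(u))$ is $\Psi(D)$.*

*(b) If the sets are convex, there are a minimizing ReLU head and vectors $v_{ij}$, each zero or of unit length, such that for all $i$ and all $u\in\mathbb R^k$,*
$$m_{y^i}(u)\ge M_i^*-\Lambda\max_{j:\,y^j\neq y^i}\big(v_{ij}\cdot u-h_{A^i}(v_{ij})\big).$$

*Proof of Theorem 2.* For $f\in\mathcal F_\Lambda$, define the expected robust margins
$$M_i=\mathbb E\min_{\eta\in T^i}m_{y^i}\big((W+\sigma G)\nu(x^i+\eta)\big).$$
Jensen's inequality gives
$$\mathcal L_f(\sigma)\ge\frac1N\sum_i\ell(M_i).\tag{9}$$
Put $e_0=\Lambda B(\varepsilon^{3/2}+\varepsilon^2)$. For $y^i\ne y^j$, let $g=f_{y^j}-f_{y^i}$, so that $m_{y^i}\le-g$ and $m_{y^j}\le g$. Apply Theorem 1 to $g$ at $x^i$ and to $-g$ at $x^j$. For all $u\in A^i_\sigma$ and $u'\in A^j_\sigma$, we get
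$$M_i+M_j\le\bar g(u')-\bar g(u)+2e_0\le\Lambda\|u-u'\|+2e_0 .$$
Hence $(M_i-e_0)_i$ is feasible for $\Psi(D^\sigma)$. Since $\ell$ is 1-Lipschitz, (9) proves the lower bound.

For the upper bound, use the head of Lemma 3(b) for the sets $A^i_\sigma$, and put
$$Y_{ij}=\max_{\eta\in T^i}v_{ij}\cdot(W+\sigma G)\nu(x^i+\eta)-h_{A^i_\sigma}(v_{ij}).$$
By (2) and (4), $\mathbb EY_{ij}\le B\varepsilon^2/2$. Each $Y_{ij}$ is $\sigma$-Lipschitz in the entries of $G$. Gaussian concentration [Boucheron et al., 2013] therefore gives $\mathbb Ee^{t(Y_{ij}-\mathbb EY_{ij})}\le e^{t^2\sigma^2/2}$ for all $t$. Summing over $j$ and optimizing $t$ yields
$$\mathbb E\max\{0,\max_jY_{ij}\}\le B\varepsilon^2/2+\sigma\sqrt{2\log N}.$$
The perturbed adversarial loss of example $i$ is at most $\ell(M_i^*)+\Lambda\max\{0,\max_jY_{ij}\}$. Averaging over $i$ completes the proof. ∎

**Exact bound for $L_2$ attacks.** The errors in Theorem 2 prevent us from using it in (3). For $L_2$ attacks, a different argument gives a lower bound without them.

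For any attack sets, let $\Delta_{ij}$ be the distance between the unperturbed images $W\nu(x^i+T^i)$ and $W\nu(x^j+T^j)$. Lemma 3(a) gives $L^*=\Psi(\Delta)$. Write
$$\Delta_{\min}=\min_{y^i\ne y^j}\Delta_{ij},\qquad\bar q=\bar q(\Delta).$$

**Theorem 3.** *Let $d\ge6$, and consider $L_2$ attacks of radius $\sin\theta$, where $0<\theta<\pi/2$. Put*
$$\rho=\theta\Big(\sqrt{\|W\|^2+(d-5)\sigma^2}-\|W\|\Big).$$
*For every $f\in\mathcal F_\Lambda$ and every $\sigma\ge0$,*
$$\mathcal L_f(\sigma)\ \ge\ \Psi\big((\Delta-2\rho)_+\big)\ \ge\ L^*+\Lambda\bar q\,\min\{\rho,\Delta_{\min}/2\}.\tag{10}$$
*In particular, suppose that $\Delta_{\min}>0$, that $L(W,f)=L^*$, and that $L(\cdot,f)$ has a second-order expansion at $W$. Then*
$$\operatorname{tr}\nabla_W^2L(W,f)\ \ge\ (d-5)\,\frac{\theta\Lambda\bar q}{\|W\|}.\tag{11}$$

Exact optimality is not needed in (10). A head with excess training loss $e$ has sharpness at least $\Lambda\bar q\min\{\rho,\Delta_{\min}/2\}-e$. Some separation is necessary: on two identical inputs with different labels, a constant head is optimal and perfectly flat.

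We need a few properties of the program (5).

**Lemma 4.** *Let $H$ be the binary entropy.*

*(a) If $0\le D'_{ij}\le D_{ij}-2t$ for all pairs, then $\Psi(D')\ge\Psi(D)+\Lambda t\,\bar q(D)$.*

*(b) Every $M$ feasible for $\Psi(D)$ satisfies $\frac1N\sum_iq(M_i)\ge\bar q(D)/2$.*

*(c) $\Psi(D)\le H(\bar q(D))$.*

The main tool is a coupling that brings two perturbed pre-activations closer with probability one.

**Lemma 5.** *Let $z,z'\in\mathbb R^d$ be unit vectors, and let $E$ be a subspace of dimension $s\ge2$ orthogonal to both. Let $t\in\mathbb R^k$ satisfy $\|t\|\le2b\sqrt{s-1}$. There are standard Gaussian matrices $G,G'$ and a random $\xi\in E$, on one probability space, such that almost surely*
$$\|\xi\|\le b,\qquad G(z+\xi)-G'(z'+\xi)=t.$$

*Proof of Theorem 3.* Put $\mu=\sqrt{d-5}$, and split the attack budget as
$$(a,b)=\frac{\theta\,(\|W\|,\ \sigma\mu)}{\sqrt{\|W\|^2+\sigma^2\mu^2}}.$$
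Then $a^2+b^2=\theta^2$ and $\sigma\mu b-\|W\|(\theta-a)=\rho$.

Fix $i,j$ with different labels. Choose two attacked unit inputs whose images under $W$ are at distance $\Delta_{ij}$. Move each along a geodesic toward its clean input, through an angle of at most $\theta-a$. This gives unit vectors $z,z'$ within angle $a$ of $x^i,x^j$, respectively, with
$$\|W(z-z')\|\le\Delta_{ij}+2\|W\|(\theta-a).$$

Choose $E$ of dimension $d-4$ orthogonal to $x^i,x^j,z,z'$. Choose $t$ opposite to $W(z-z')$, with $\|t\|\le2b\mu$, so that
$$\|W(z-z')+\sigma t\|=\big(\|W(z-z')\|-2\sigma b\mu\big)_+\le(\Delta_{ij}-2\rho)_+ .$$
Take $G,G',\xi$ from Lemma 5.

The input $\nu(z+\xi)$ is an admissible attack on $x^i$, because
$$x^i\cdot\nu(z+\xi)\ge\frac{\cos a}{\sqrt{1+b^2}}\ge\cos a\cos b=\frac{\cos(a+b)+\cos(a-b)}2\ge\cos\theta .$$
The second inequality uses $b\le\tan b$. The last uses convexity of $s\mapsto\cos\sqrt s$ on $[0,\pi^2]$. Likewise, $\nu(z'+\xi)$ is admissible for $x^j$. The two pre-activations differ by
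$$(W+\sigma G)\nu(z+\xi)-(W+\sigma G')\nu(z'+\xi)=\frac{W(z-z')+\sigma t}{\sqrt{1+\|\xi\|^2}} .$$

We may compute $M_i$ with $G$ and $M_j$ with $G'$, since the two matrices have the same law. By (1),
$$M_i+M_j\le\Lambda(\Delta_{ij}-2\rho)_+ .$$
Together with (9), this proves the first inequality in (10). Lemma 4(a) proves the second. Finally, $\rho=\theta(d-5)\sigma^2/(2\|W\|)+O(\sigma^4)$, so (3) gives (11). ∎

The later layers may also be perturbed, independently of $G$. Theorem 1, the lower bound of Theorem 2, and (10) then hold with $\Lambda$, including in (5), equal to the expected Lipschitz constant. To see this, condition on the head and average the inequality of Theorem 1 and the pairwise bounds on $M_i+M_j$.

**Random noise.** Now replace the attack by $J\ge1$ fixed perturbations of each example, drawn in any way from its attack set. The training loss is the average over these $NJ$ points. Taking $J=1$ and zero perturbations gives standard training. Let $\mathcal L^{\rm rand}_f$ be the landscape of this loss.

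**Theorem 4.** *For every dataset, every $W$, and every such draw, there is a ReLU head $f_0$ that minimizes the training loss over $\mathcal F_\Lambda$ and satisfies*
$$\mathcal L^{\rm rand}_{f_0}(\sigma)-\mathcal L^{\rm rand}_{f_0}(0)\le4\Lambda\bar q\,\sigma\sqrt{2\log(NJ)}$$
*for all $\sigma$ with $\Lambda\sigma\sqrt{2\log(NJ)}\le1$. Here $\bar q=\bar q(\Delta)$ is the same quantity as in Theorem 3.*

*Proof.* Let $z^1,\dots,z^{NJ}$ be the normalized training inputs, and let $D$ be the distances between the points $Wz^i$. Take $f_0$ and $M^*$ from Lemma 3(b) for these singletons. The perturbed margin at $z^i$ is at least $M_i^*-\Lambda\sigma Y_i$, where
$$Y_i=\max\{0,\max_jv_{ij}\cdot Gz^i\}.$$
Put $s=\sqrt{2\log(NJ)}>1$ and $\kappa=\Lambda\sigma s\le1$. Then $\mathbb Ee^{sY_i}\le NJe^{s^2/2}=e^{s^2}$. Since $\Lambda\sigma\le s$, Jensen's inequality gives $\mathbb Ee^{\Lambda\sigma Y_i}\le e^\kappa\le1+2\kappa$. Moreover,
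$$\ell(M-t)-\ell(M)=\log\big(1+q(M)(e^t-1)\big)\le q(M)(e^t-1).$$
The loss therefore rises by at most $2\kappa\,\bar q(D)$.

The optimal adversarial margins, each repeated $J$ times, are feasible for $\Psi(D)$. Lemma 4(b) then gives $\bar q(D)\le2\bar q$. ∎

The factor $\Lambda\bar q$ cancels between Theorems 3 and 4. In the range of Theorem 4, *every* $L_2$-optimal head is thus sharper than $f_0$ by a factor of at least
$$\frac{\min\{\rho,\Delta_{\min}/2\}}{4\sigma\sqrt{2\log(NJ)}} .$$
For $\sigma=\alpha/\sqrt d$ with $\alpha$ fixed, $\|W\|=O(1)$, and $\Delta_{\min}=\Omega(\theta)$, this factor is $\Omega\big(\theta\sqrt{d/\log(NJ)}\big)$. Both networks have the same first layer, noise level, and Lipschitz bound, so the difference is not caused by rescaling the weights.

## 4 Related Work

### 4.1 Weight Loss Landscape in Adversarial Training

The closest work is Yamada et al. [2021], from which we take the question and the comparison with random noise. Liu et al. [2020] and Kanai et al. [2021] analyze linear models and give upper bounds on how quickly the gradient of a general adversarial loss can vary. Tsai et al. [2021] bound the change in margin from above under joint worst-case perturbations of inputs and weights. Upper bounds of this kind cannot show that sharpening is unavoidable. To our knowledge, matching lower and upper bounds for deep networks on arbitrary data were not previously known.

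Yao et al. [2018] report smaller Hessian eigenvalues after adversarial training. Feng and Paudice [2026] observe decreasing sharpness during training and prove a decrease in a small model. These measurements hold the adversarial examples fixed, so they are consistent with our results. Our lower bounds come from the attacker's response to the weight perturbation, and Theorem 4 applies to any fixed set of adversarial examples.

The pairwise program (5) is a Lipschitz analogue of the conflict-graph program of Bhagoji et al. [2021]. Bubeck and Sellke [2021] prove a different general obstruction to robustness, which concerns the number of parameters needed to fit noisy isoperimetric data. Our bounds use neither a parameter count nor a data distribution.

### 4.2 Weight Loss Landscape in Standard Training

Sharpness under Gaussian weight noise appears in PAC-Bayes bounds [Neyshabur et al., 2017]. Dinh et al. [2017] show why its scale must be controlled. Petzka et al. [2021] and Ma and Ying [2021] express an input or feature perturbation as a perturbation of a linear layer. Walter et al. [2025] use this idea to derive local robustness from relative flatness. We study the interaction of simultaneous input and weight perturbations, which produces the factor $d$ in (11).

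Several of our tools are classical. Lemma 1 uses quadratic smoothing of a support function [Nesterov, 2005]. Lemma 2 uses the Gaussian Poincaré inequality. Lemma 3 adapts the Lipschitz classifiers of von Luxburg and Bousquet [2004]. Lemma 5 combines reflection and antithetic couplings.

## 5 Examples

### 5.1 $L_2$ Attacks and Binary Logistic Regression

Let $T$ be the ball of radius $\varepsilon$ in $x^\perp$, and let $P=I-xx^\top$. For a unit vector $v$,
$$h_{A_\sigma}(v)-v\cdot Wx=\varepsilon\,\mathbb E\|P(W+\sigma G)^\top v\| .$$
This norm has second moment $\|PW^\top v\|^2+(d-1)\sigma^2$. Its variance is at most $\sigma^2$, by the Poincaré inequality. Hence $A_\sigma-Wx$ lies between the ellipsoids with matrices $\varepsilon^2(WPW^\top+s\sigma^2I)$ for $s=d-2$ and $s=d-1$. In particular,
$$A_\sigma\supset Wx+\sqrt{1+(d-2)\sigma^2/\|W\|^2}\;WT .$$
In high dimension, filter-normalized noise of size $\alpha$ therefore multiplies the attack radius by at least about $\sqrt{1+\alpha^2/\|W\|^2}$.

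Logistic regression shows that the leading constant in (11) is optimal. Take the two examples $x^\pm=e_1\cos\phi\pm e_2\sin\phi$ with different labels, where $\theta<\phi<\pi/2$. Let $W=e_2^\top$ and $f_1(u)-f_2(u)=\Lambda u$. This head is optimal by Lemma 3(a). Near $w=e_2$, the robust margins are
$$\Lambda\big(\pm w\cdot x^\pm\cos\theta-\|P^\pm w\|\sin\theta\big),$$
where $P^\pm$ projects onto $(x^\pm)^\perp$. Differentiating twice gives
$$\operatorname{tr}\nabla^2_WL=(d-2)\frac{\Lambda\bar q\sin\theta}{\cos\phi}+\Lambda^2\bar q(1-\bar q).$$
Its ratio to the right side of (11) tends to one as $d\to\infty$ and then $\phi\to0$.

The Hessian computed by Yamada et al. [2021] has trace $(d-1)\varepsilon/(2\|w\|)$. This has the form of (11) with $\Lambda=1$ and $\bar q=1/2$.

### 5.2 $L_p$ Attacks

Fix $p\in[1,\infty]$ and $\alpha,\beta,\omega>0$. Consider any sequence of problems with $\|W\|\le\omega$ in which each $K^i$ is the $L_p$ ball of Euclidean circumradius $r$. Assume that
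$$r\to0,\qquad\Lambda r=\beta,\qquad r^2d/\log N\to\infty .$$

**Corollary 1.** *(a) If $p<2$, there are ReLU heads in $\mathcal F_\Lambda$ with*
$$\sup_{0\le\sigma\le\alpha/\sqrt d}\mathcal L_f(\sigma)\le L^*+o(1).$$
*(b) If $p\ge2$, $\liminf\Delta_{\min}/r>0$, and $\liminf L^*>0$, then*
$$\liminf\Big(\inf_{f\in\mathcal F_\Lambda}\mathcal L_f(\alpha/\sqrt d)-L^*\Big)>0 .$$

*Proof.* The central projection of $\delta$ is $P\delta/(1+x\cdot\delta)$. For $r\le1/2$, it is within $2r^2$ of $P\delta$, so we may take $\varepsilon=2r$. The errors in Theorem 2 are then $o(1)$ uniformly for $\sigma\le\alpha/\sqrt d$. In particular, $L^*=\Psi(D^0)+o(1)$.

Let $p'$ be the dual exponent, and let $r_p$ be the $L_p$ radius. For a unit vector $v$, put $a=PW^\top v$, and let $\gamma\sim N(0,I_d)$. Replacing $T$ by $PK$, and then $P\gamma$ by $\gamma$, gives
$$h_{A_\sigma}(v)-h_{A_0}(v)=r_p\big(\mathbb E\|a+\sigma\gamma\|_{p'}-\|a\|_{p'}\big)+O(Br^2+\sigma r).\tag{12}$$
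The error is $o(r)$, uniformly in $v$ and in the example.

If $p<2$, then $r_p=r$ and $\mathbb E\|\gamma\|_{p'}=o(\sqrt d)$. Thus (12) is $o(r)$. Use the head of Lemma 3(b) for the sets $A_0^i$. The upper-bound proof of Theorem 2 then acquires an extra error of $\Lambda\cdot o(r)=o(1)$, which proves (a).

Now let $p\ge2$ and $\sigma=\alpha/\sqrt d$. Then $p'\le2$ and $r_p=rd^{1/2-1/p'}$. The function $\psi(t)=\mathbb E|t+\gamma_1|-t$ is positive, decreasing, and convex on $[0,\infty)$. Put $b_l=\sigma\psi(|a_l|/\sigma)$, so that $\mathbb E|a_l+\sigma\gamma_l|=|a_l|+b_l$. Jensen's inequality gives
$$\mathbb E\|a+\sigma\gamma\|_{p'}\ge\big\||a|+b\big\|_{p'}\ge\big(\|a\|_{p'}^{p'}+\|b\|_{p'}^{p'}\big)^{1/p'}\ge\big(\|a\|_{p'}^2+\|b\|_{p'}^2\big)^{1/2}.$$
Since $\|a\|_1\le\omega\sqrt d$, it also gives
$$\|b\|_{p'}\ge d^{1/p'-1}\|b\|_1\ge d^{1/p'}\sigma\,\psi(\omega/\alpha).$$
Moreover, $r_p\|a\|_{p'}\le r\omega$. Hence (12) is at least $(c-o(1))r$, where
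$$c=\sqrt{\omega^2+\alpha^2\psi(\omega/\alpha)^2}-\omega>0 .$$

Each $A^i_\sigma$ therefore contains the $(c-o(1))r$-neighborhood of $A^i_0$. By (2), $D^0_{ij}=\Delta_{ij}+O(r^2)$. The separation assumption then gives, eventually, $D^\sigma_{ij}\le D^0_{ij}-2c'r$ for a fixed $c'>0$. By Theorem 2 and Lemma 4(a),
$$\inf_f\mathcal L_f(\sigma)\ge L^*+\beta c'\bar q(D^0)-o(1).$$
Lemma 4(c) shows that $\bar q(D^0)$ stays bounded away from zero. This proves (b). ∎

## 6 Conclusion and Future Work

For networks with normalized input and a fully connected first layer, weight noise replaces the attack set by its Aumann mean. No Lipschitz choice of later layers can undo this enlargement, and a ReLU head pays nothing more to leading order. Sharpening is consequently forced for $L_2$ and $L_\infty$ attacks on separated data, while standard and random-noise training have flat minimizers. Theorem 1 applies equally to test examples, so this source of sharpness does not depend on overfitting.

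Three questions remain. Our proofs need independent noise on the first-layer weights, so they do not cover a convolutional first layer. Our flat constructions concern perturbations of the first layer, and we do not show that gradient descent finds them. We also do not know whether the exponent $3/2$ in Theorem 1 can be improved.

## A Proof of Lemma 1

Let $\tilde h(z)=\max_{\eta\in T}(z\cdot\eta-\|\eta\|^2/2)$. This function is convex and differentiable, with bounded gradient $\Pi_T(z)$. It satisfies $\tilde h(0)=0$ and $\tilde h\ge h_T-\varepsilon^2/2$. Define
$$F(w)=\mathbb E\,\tilde h\big((W+\sigma G)^\top w\big)-(u-Wx)\cdot w .$$
Then $F$ is convex, $F(0)=0$, and
$$\nabla F(w)=\mathbb E[(W+\sigma G)\eta_w]-(u-Wx).$$
Since $u\in A_\sigma$, (4) gives $F\ge-\varepsilon^2/2$.

Let $w$ minimize $F(w)+\lambda\|w\|^2/2$. Then $\nabla F(w)=-\lambda w$, which is the required identity. By convexity,
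$$0=F(0)\ge F(w)-\nabla F(w)\cdot w\ge-\varepsilon^2/2+\lambda\|w\|^2 .$$
This gives the bound on $\|w\|$. ∎

## B Proof of Lemma 2

Gaussian integration by parts gives $\nabla^2\bar g(u)=\sigma^{-1}\mathbb E[\nabla g(u+\sigma Z)Z^\top]$. The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, therefore yields
$$\|\nabla^2\bar g(u)\|_{\rm F}^2\le\sigma^{-2}\,\mathbb E\|\nabla g(u+\sigma Z)\|^2\le\Lambda^2/\sigma^2 .$$

Put $\zeta=S-\mathbb ES$ and $V_t=\nabla\bar g(u+\mathbb ES+t\zeta)$. By the chain rule, $\|\partial V_t\|_{\rm F}\le t\Lambda\|\partial S\|/\sigma$.

The Gaussian Poincaré inequality states that $\operatorname{Var}F(\gamma)\le\mathbb E\|\nabla F(\gamma)\|^2$ for a locally Lipschitz, square-integrable function of a standard Gaussian vector [Boucheron et al., 2013]. Applying it to each coordinate of $V_t$ gives
$$\mathbb E\|V_t-\mathbb EV_t\|^2\le t^2\Lambda^2b^2/\sigma^2 .$$
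Since $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le a^2$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E\bar g(u+S)-\bar g(u+\mathbb ES)\big|=\Big|\int_0^1\mathbb E\big[\zeta\cdot(V_t-\mathbb EV_t)\big]\,dt\Big|\le\int_0^1\frac{t\Lambda ab}\sigma\,dt=\frac{\Lambda ab}{2\sigma}.\qquad∎$$

## C Proof of Lemma 3

For any $f\in\mathcal F_\Lambda$, the numbers $\min_{A^i}m_{y^i}$ are feasible for (5), by (1). Hence the loss is at least $\Psi(D)$.

Conversely, suppose that $\varphi_1,\dots,\varphi_N$ are 1-Lipschitz functions with $\varphi_i\le0$ on $A^i$, and with $\varphi_i+\varphi_j\ge D_{ij}$ everywhere whenever $y^i\ne y^j$. Define
$$f_c(u)=\tfrac12\max_{i:\,y^i=c}\big(M_i^*-\Lambda\varphi_i(u)\big).$$
Then $f\in\mathcal F_\Lambda$. For $y^j\ne y^i$, feasibility of $M^*$ gives
$$M_j^*-\Lambda\varphi_j\le-(M_i^*-\Lambda\varphi_i).$$
It follows that $m_{y^i}\ge M_i^*-\Lambda\varphi_i$ everywhere, so $f$ is a minimizer. The choice $\varphi_i=\operatorname{dist}(\cdot,A^i)$ proves (a).

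For convex sets, let $v_{ij}=-v_{ji}$ be the unit direction of a shortest segment from $A^i$ to $A^j$. Put $v_{ij}=0$ if the sets intersect. In both cases,
$$h_{A^i}(v_{ij})+h_{A^j}(v_{ji})=-D_{ij}.$$
The functions
$$\varphi_i(u)=\max_{j:\,y^j\ne y^i}\big(v_{ij}\cdot u-h_{A^i}(v_{ij})\big)$$
therefore have the required properties. Each resulting logit is a finite maximum of minima of affine functions, so a finite ReLU network computes it. This proves (b). ∎

## D Proof of Lemma 4

Put $q_i=q(M_i^*)$. First-order optimality says that every feasible $M$ satisfies
$$\sum_iq_i(M_i-M_i^*)\le0.\tag{13}$$

(a) If $M'$ is feasible for $D'$, then $(M'_i+\Lambda t)_i$ is feasible for $D$. Convexity and (13) give
$$\sum_i\ell(M_i')\ge\sum_i\ell(M_i^*)-\sum_iq_i(M_i'-M_i^*)\ge\sum_i\ell(M_i^*)+\Lambda t\sum_iq_i .$$

(b) Let $\mathcal I=\{i:M_i\le M_i^*\}$. Every constraint that is tight at $M^*$ has an index in $\mathcal I$. Lowering the coordinates of $M^*$ in $\mathcal I$ and raising all others by the same small amount therefore preserves feasibility. By (13), $\sum_{i\in\mathcal I}q_i\ge\frac12\sum_iq_i$. The claim follows because $q(M_i)\ge q_i$ on $\mathcal I$.

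(c) The zero vector is feasible, so $\sum_iq_iM_i^*\ge0$. Now use the identity $H(q(m))=\ell(m)+m\,q(m)$ and the concavity of $H$. ∎

## E Proof of Lemma 5

Let $F$ be the distribution function of $\chi_s$, and put $\mu=\sqrt{s-1}$. Its density $F'(r)$ is proportional to $r^{\mu^2}e^{-r^2/2}$. For $0\le y<\mu$,
$$\log\frac{F'(\mu+y)}{F'(\mu-y)}=\mu^2\log\frac{1+y/\mu}{1-y/\mu}-2\mu y\ge0 .$$
Integrating gives $F(\mu-y)+F(\mu+y)\le1$ for all $y\ge0$. Since $F$ is strictly increasing on $(0,\infty)$, any $R,R'>0$ with $F(R)+F(R')=1$ satisfy
$$R+R'\ge2\mu.\tag{14}$$

Write $t=\|t\|v$ with $\|v\|=1$. Take a standard Gaussian matrix $G$, and write the projection of $G^\top v$ onto $E$ as $Re$. Here $R\sim\chi_s$, and $e$ is an independent uniform unit vector in $E$. Put $R'=F^{-1}(1-F(R))$.

Let $O$ be the reflection that exchanges $z$ and $z'$, or the identity if they coincide. It fixes $E$ pointwise. Define
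$$G'=\big(G-(R+R')ve^\top\big)O,\qquad\xi=\frac{\|t\|}{R+R'}\,e .$$
The matrix in parentheses is $G$ with the block $Re$ replaced by $-R'e$. The new block has the same law and is independent of the other blocks. Hence $G'$ is standard Gaussian.

By (14), $\|\xi\|\le b$. Finally, $G'z'=Gz$ and $G'\xi=G\xi-t$, which gives the required identity. ∎
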